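# Recovering Latent Dual Networks When Equilibrium Is Not Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of a latent network of reinforcing and displacement links when outcomes are bounded, interactions are strong, and the system has no reduced form. An unknown, history-dependent rule chooses among the equilibria. For $N$ units with at most $k$ links each, all links and their signs are recovered exactly from $O(\log N)$ periods in $O(N^2\log N)$ operations. No stability, instrument-rank or proxy-dominance condition is imposed. The method needs one covariate per unit, which may be binary and endogenous but must not act as a sunspot. We also recover networks from binary games. With probit errors and an unbounded covariate, equilibrium selection can be left entirely unrestricted. With logit errors, unrestricted selection raises the cost of every statistical query algorithm to order at least $N^{(k+1)/2}$.

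## 1. Introduction

Many economic outcomes are confined to an interval, such as a leverage ratio or a budget share. Others, such as entry, are binary. When units interact strongly, fundamentals need not determine these outcomes. Displacement may lead either of two rivals to withdraw, and reinforcement may sustain either high or low activity. Multiple equilibria are a central feature of network games (Bramoullé, Kranton and D'Amours, 2014).

We consider the model

$$
y_{it}=\varphi\Big(u_{it}+\rho_1\sum_{j\ne i}w_{1,ij}y_{jt}+\rho_2\sum_{j\ne i}w_{2,ij}y_{jt}\Big),\qquad \varphi(v)=\min\{1,\max\{0,v\}\}, \tag{1}
$$

for $i=1,\dots,N$ and $t=1,\dots,T$. The non-negative matrices $W_1$ and $W_2$ are unknown and have disjoint supports, and $\rho_1>0>\rho_2$. The payoff shock $u_{it}$ is known to the players but not to the researcher, who observes $y_{it}$ and a covariate $x_{it}$. The leading case is $u_{it}=\eta_i+\beta_ix_{it}+\varepsilon_{it}$. Away from the bounds, (1) is the dual-network model of Juodis, Kapetanios and Sarafidis (2026), henceforth JKS.

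Econometric work on latent networks has concentrated on linear systems (Manresa, 2016; Lam and Souza, 2020; de Paula, Rasul and Souza, 2025). JKS argue that estimating one equation at a time should free network recovery from the uniqueness and stability of a global reduced form. Their theorem assumes mixing, relevant instruments, boundedly many proxy links, and dominance of true links over proxies. These are conditions on the joint law of the outcomes. With multiple equilibria, that law depends on an unknown selection rule.

Multiplicity has been studied mainly for a fixed, small set of players (Tamer, 2003; Bajari, Hong and Ryan, 2010; Kashaev, 2018). The literature on learning large games either recovers the equilibrium set of one fixed game (Honorio and Ortiz, 2015; Ghoshal and Honorio, 2017) or works with a unique linear equilibrium (Leng et al., 2020). For Ising models, graphs can be learned efficiently at any bounded interaction strength (Bresler, 2015; Klivans and Meka, 2017). Those proofs use the known conditional law of each outcome given the others, which a game with unknown selection does not provide.

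The present paper shows that network recovery does not need a unique equilibrium. There are three results.

1. In model (1), the signed network is recovered from $O(\log N)$ periods in nearly quadratic time, at any bounded interaction strength (Theorem 3.1). Links weaker than one are estimated at the parametric rate, up to a logarithm (Theorem 3.2).
2. With binary or continuous actions, each link can be classified from the two units concerned, without conditioning on any other link (Theorem 4.1). This holds under arbitrary selection if errors are thin-tailed and the covariate is unbounded. It holds with bounded covariates in probit and logit models if selection depends only on payoffs.
3. If both the tail restriction and the selection restriction are dropped, the network remains recoverable in our example but becomes hard to compute (Theorem 4.2).

To our knowledge, these are the first guarantees of exact network recovery from logarithmically many periods in complete-information games with unobserved payoff shocks and unknown equilibrium selection.

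Several ingredients are borrowed. Inverting a structural equation for its shock follows Matzkin (2008). The use of dominant strategies follows Tamer (2003). Deconvolution under payoff-based selection is due to Kashaev (2018). Our boosting step is the calibrated boosting of Gopalan et al. (2023), which Gollakota et al. (2023) apply to single-index prediction. The query bound uses the orthogonality argument of Blum et al. (1994). The new step is to read each link from a difference of two extremes, which selection cannot conceal.

Section 2 presents the model and the estimator, and Section 3 the main theory. Section 4 treats binary actions and lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2. Model and estimation

### 2.1 Network representation

Write $A=(\alpha_{ij})=\rho_1W_1+\rho_2W_2$, with $\alpha_{ii}=0$. Then (1) reads

$$
y_{it}=\varphi\Big(u_{it}+\sum_j\alpha_{ij}y_{jt}\Big). \tag{2}
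$$

Its solutions are the Nash equilibria of the game in which unit $i$ chooses $y_i\in[0,1]$ to maximise $y_i(u_{it}+\sum_j\alpha_{ij}y_j)-y_i^2/2$. One exists by Brouwer's theorem. The targets are the signed supports

$$
\mathcal S_{1,i}=\{j:\alpha_{ij}>0\},\qquad \mathcal S_{2,i}=\{j:\alpha_{ij}<0\},\qquad \mathcal S_i=\mathcal S_{1,i}\cup\mathcal S_{2,i}.
$$

Moderate intensities already produce multiplicity. Let units 1 and 2 reinforce each other with weight $\rho_1$, and likewise units 3 and 4. Let the pairs $\{2,3\}$ and $\{4,1\}$ displace each other with weight $\rho_2$. If $\rho_1+|\rho_2|>1$, then $(1,1,0,0)$ and $(0,0,1,1)$ are both equilibria for all shocks near $(I-A)\mathbf 1/2$. An economy of such blocks has exponentially many equilibria. For comparison, the intensities that JKS estimate for corporate leverage give $\rho_1+|\rho_2|=1.32$.

### 2.2 The reverse boosting algorithm

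The procedure rests on two observations. First, whenever $0<y_{it}<1$, the shock $u_{it}$ equals

$$
z_{it}=y_{it}-\sum_j\alpha_{ij}y_{jt}.
$$

Suppose the covariate affects play only through payoffs. The regression of $x_{it}$ on all outcomes is then a function of $z_{it}$ alone. Simultaneity and selection determine which outcomes occur, but they leave this reverse regression intact.

Second, for $j\ne i$ and $a\in\{0,1\}$, let $z_{ij}^a$ be the maximum of $y_i-\sum_l\alpha_{il}y_l$ over $y\in[0,1]^N$ with $y_j=a$. Then

$$
z_{ij}^0-z_{ij}^1=\alpha_{ij}. \tag{3}
$$

Large shocks put any small set of units at any prescribed corners, in every equilibrium. Both maxima are therefore approached with positive frequency. For a proxy link the two maxima coincide, however closely its outcome tracks the true links.

Fix $i$. Let $\mathcal T_i=\{t:0<y_{it}<1\}$ and $\langle g,g'\rangle=T^{-1}\sum_{t\in\mathcal T_i}g_tg'_t$. A function $f$ of the outcome vector is identified with the sequence $f_t=f(y_t)$.

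**Algorithm 1** (tuning constants $\tau,q,c$).

1. Set $f=0$. The current candidates are the functions $\pm y_j$ for $1\le j\le N$, and $\pm\mathbf 1\{f\ge\ell\tau\}$ for $0\le\ell\le\lfloor1/\tau\rfloor$. While some candidate $g$ has $\langle x_i-f,g\rangle>\tau$, replace $f$ by $\varphi(f+\tau g)$.
2. For $j\ne i$ and $a\in\{0,1\}$, let $\theta_{ij}^a$ be the $\lceil qT\rceil$-th largest value of $f_t$ among the periods $t\in\mathcal T_i$ with $y_{jt}=a$. Set it to zero if there are too few such periods.
3. Put $j$ in $\widehat{\mathcal S}_{1,i}$ if $\theta_{ij}^0-\theta_{ij}^1>c$, and in $\widehat{\mathcal S}_{2,i}$ if $\theta_{ij}^0-\theta_{ij}^1<-c$.

Step 1 boosts one link at a time and is free to use proxies. Only its fitted values are kept.

### 2.3 Post-selection dual network decomposition

The constants $k,b,p$ below are those of Section 3.1. Put $L=\lceil(T/\log(NT))^{1/2}\rceil$ and $n=\lceil p^{k+1}T/(2L)\rceil$.

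For a selected link $j$ and $1\le r\le L$, consider the periods in which $(r-1)/L<y_{it}<r/L$, $y_{jt}=1$, and the other selected links of $i$ are at zero. Let $M_j(r)$ be the mean of $x_{it}$ over the first $n$ of them. Define $M_0(r)$ in the same way, with all selected links at zero. These two curves differ by a horizontal shift of $\alpha_{ij}$.

Let $D_j(\ell)$ be the average of $M_j(r+\ell)-M_0(r)$ over all $r$ with $1\le r,\,r+\ell\le L$. Set $\widehat\alpha_{ij}=\widehat\ell/L$, where $\widehat\ell$ minimises $|D_j(\ell)|$ over the integers $|\ell|\le(1-b/2)L$. Unselected coefficients are set to zero.

As in JKS, the row intensity $\rho_{1,i}$ is the sum of $\alpha_{ij}$ over $\mathcal S_{1,i}$, and the normalised weights are $\alpha_{ij}/\rho_{1,i}$. The displacement channel is treated likewise. The estimates use $\widehat\alpha_{ij}$ and the estimated supports.

## 3. Theoretical Results

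### 3.1 Assumptions

Let $\mathcal F_t$ be generated by all shocks, covariates and outcomes up to period $t$. The positive constants $k,b,R,p,\kappa$ do not depend on $N$ or $T$, and $b,\kappa\le1$. Write $J=[-R-1,R+2]$.

**Assumption 1 (Network).** For every $i$, $|\mathcal S_i|\le k$ and $\sum_j|\alpha_{ij}|\le R$. Every nonzero $\alpha_{ij}$ has $|\alpha_{ij}|\ge b$.

**Assumption 2 (Shocks).** The pairs $(x_{it},u_{it})$ are independent across $i$, independent of $\mathcal F_{t-1}$, and identically distributed over $t$. Each $u_{it}$ has a density of at least $p$ on $J$.

**Assumption 3 (Payoff-based selection).** The vectors $x_t$ and $y_t$ are independent given $(u_t,\mathcal F_{t-1})$.

**Assumption 4 (Relevance).** We have $x_{it}\in[0,1]$. The unknown function $m_i(u)=\mathrm E(x_{it}\mid u_{it}=u)$ satisfies

$$
\kappa\le\frac{m_i(u')-m_i(u)}{u'-u}\le\frac1\kappa\qquad\text{for } u<u' \text{ in } J.
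$$

Assumption 1 allows any value of $R$ and any spectral radius. A single unit may influence all the others.

Assumption 3 says only that the current covariate is not a sunspot. It covers the largest equilibrium, the maximiser of a potential, and an equilibrium reached by adjustment from last period's outcome. It also covers an adversary who sees all current payoffs and the entire past. Outcomes need not be stationary or mixing.

Assumption 4 holds, for example, with a binary treatment, $\beta_i>0$ and normal errors. It does not require $x_{it}$ to be uncorrelated with $\varepsilon_{it}$. A noisy indicator of the unit's own shock will do.

### 3.2 Exact Network Recovery

Define

$$
d=\frac{\kappa^2b}{12},\qquad q=\frac{p^{k+2}d}{4},\qquad K=6R+8+\frac1\kappa,\qquad \tau=\frac{\kappa qd^2}{2K},\qquad c=\frac{\kappa b}{2}. \tag{4}
$$

**Theorem 3.1.** *Suppose (2) and Assumptions 1–4 hold, and tune Algorithm 1 by (4). There is an absolute constant $C_0$ such that, if $T\ge C_0\tau^{-4}\log(N/\tau)$, then*

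$$
\Pr\big(\widehat{\mathcal S}_{1,i}=\mathcal S_{1,i}\text{ and }\widehat{\mathcal S}_{2,i}=\mathcal S_{2,i}\text{ for all }i\big)\ge1-1/N.
$$

*The algorithm uses $O(\tau^{-3}N^2T)$ operations.*

The bound is uniform over selection rules, and the algorithm never computes an equilibrium.

**Remark 3.1.** The result is local. The proof for row $i$ uses the other equations only through the fact that a large shock puts a unit at a corner. Provided this fact and Assumptions 2–4 are retained, the other equations may be dense or nonlinear.

### 3.3 Recovery of the Dual-Network Structure

**Theorem 3.2.** *Suppose in addition that $|\alpha_{ij}|\le1-b$ for all $i,j$. There is a constant $C$, depending only on $(k,b,R,p,\kappa)$, such that for $T\ge C\log N$, with probability at least $1-2/N$,*

$$
\max_{i,j}|\widehat\alpha_{ij}-\alpha_{ij}|\le C\sqrt{\frac{\log(NT)}{T}}.
$$

*The same bound holds for all row intensities and normalised weights.*

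The added condition concerns single links and not their sum. It permits the example of Section 2.1.

## 4. Extensions and discussions

### 4.1 Binary actions and unrestricted selection

With binary actions, unit $i$ receives $y_i(u_{it}+\sum_j\alpha_{ij}y_j)$, where $y_i\in\{0,1\}$. A signed game may have no pure equilibrium, so we allow any correlated equilibrium. With $\mathcal G_t=\sigma(x_t,u_t,\mathcal F_{t-1})$, this means

$$
\mathrm E\Big[y_{it}\Big(u_{it}+\sum_j\alpha_{ij}y_{jt}\Big)\Bigm|\mathcal G_t\Big]\ \ge\ 0\ \ge\ \mathrm E\Big[(1-y_{it})\Big(u_{it}+\sum_j\alpha_{ij}y_{jt}\Big)\Bigm|\mathcal G_t\Big]. \tag{5}
$$

Pure and mixed Nash equilibria are special cases. The next assumption is implied by Assumption 2 and allows dependence across units.

**Assumption 2′.** The vector $(x_t,u_t)$ is independent of $\mathcal F_{t-1}$. Given the period-$t$ shocks and covariates of all other units, each of the events $\{u_{jt}>R+1\}$ and $\{u_{jt}<-R\}$ has probability at least $p$.

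**Assumption 5.** We have $u_{it}=\eta_i+\beta_ix_{it}+\varepsilon_{it}$, with $|\eta_i|\le B$ and $1/B\le\beta_i\le B$. The covariate $x_{it}$ has a fixed law $G$ and is independent of $\varepsilon_{it}$. The latter has a continuous survival function $\bar F_i$.

**Theorem 4.1.** *Let play satisfy (2) or (5). Suppose Assumptions 1 and 5 hold, together with either of the following.*

*(a) Assumption 2′ holds and the support of $G$ is unbounded below. Uniformly in $i$ and $N$, $\bar F_i(w)$ is bounded away from zero for each $w$, and*

$$
\bar F_i(w+\delta)/\bar F_i(w)\to0\quad\text{as }w\to\infty,\text{ for every }\delta>0. \tag{6}
$$

*Selection is unrestricted.*

*(b) Assumptions 2 and 3 hold. The errors are standard normal or standard logistic. The law $G$ has a density bounded away from zero on some compact interval $X$ of positive length.*

*Then there are a constant $C$ and a rule that classifies each pair $(i,j)$ from $(x_{it},y_{it},y_{jt})_{t\le T}$ alone, with the following property. For $T\ge C\log N$, it recovers all signed supports with probability at least $1-1/N$, in $O(N^2T)$ operations.*

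The rule in case (a) is simple. For a large constant $M$, let

$$
n_{ij}^a=\#\{t:\ x_{it}\le-M,\ y_{it}>0,\ y_{jt}=a\},\qquad \lambda=p^{k+1}.
$$

Declare a reinforcing link if $n_{ij}^0<\lambda n_{ij}^1/2$, and a displacement link if $n_{ij}^1<\lambda n_{ij}^0/2$. A unit that is active despite a very unfavourable covariate almost always has its links at their most favourable corners.

Condition (6) holds for normal errors, also after adding a bounded common factor that is independent of them. It fails for logistic errors.

### 4.2 Lower bounds

A statistical query algorithm (Kearns, 1998) sees the data only through expectations of $[-1,1]$-valued functions of one period's observations. The functions are chosen adaptively, and each expectation is returned with an error of at most $\vartheta$. Screening and boosting on bounded sample moments are of this form.

**Theorem 4.2.** *Fix an odd $k\ge3$. For all large odd $N$ there is a family of binary games with only reinforcing links, normal covariates, logistic errors, independent periods and pure Nash play. The games satisfy Assumptions 1, 2 and 5, with constants depending only on $k$, and have the following properties.*

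1. *The joint law of the observations on any $(k+1)/2$ units is the same in every game of the family.*
2. *Any statistical query algorithm that recovers the network with probability at least $1/2$ from $Q$ queries has $Q/\vartheta^2\ge c_kN^{(k+1)/2}$, where $c_k>0$.*
3. *Exhaustive search recovers the network from $O(\log N)$ periods.*

These games meet every condition of Theorem 4.1(a) except (6), and every condition of Theorem 4.1(b) except Assumption 3. Neither condition can therefore be dropped. Under unrestricted selection, probit networks can be found in nearly quadratic time. For logit networks, no statistical query algorithm achieves an exponent of $N$ that is bounded in $k$.

**Proposition 4.1.**

*(i) With normal errors and either action set, there are $N-1$ games, each with one link of weight $b$, on which every procedure has average success probability at most $(Tb^2/2+\log2)/\log(N-1)$.*

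*(ii) For each $k$ there are two binary games as in Theorem 4.1(b), with $b=1/k$ and with $p,R,B$ independent of $k$, that cannot be told apart with probability $2/3$ unless $T\ge e^{k/8}/6$.*

Thus $\log N$ is the optimal order of the panel length. In binary games, exponential dependence on $k$ is unavoidable.

### 4.3 Scope of the Theory

The results require that corners are reached with positive probability, so they do not cover the unbounded linear model. Only Theorem 4.1(a) allows shocks to be dependent across units. The tuning uses known bounds on the model constants. The constant in Theorem 3.1 is explicit but conservative, and the one in Theorem 4.1(b) comes from a compactness argument. We make no claim about performance in panels of any particular size.

## 5. Concluding Remarks

A latent dual network can be recovered from a logarithmic number of periods even when the game has exponentially many equilibria. The bounds on actions that create this multiplicity also reveal the links, because large shocks override the selection rule. The obstacle to fast recovery in our lower bound is a covariate that doubles as a sunspot. It remains open whether Theorem 3.1 extends to unobserved common factors, and whether its dependence on $k$ can be made polynomial for natural selection rules.

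## Appendix A: Proofs

We use two standard inequalities. The first is Azuma's. Let $\mathcal F_{t-1}\subseteq\mathcal H_t\subseteq\mathcal F_t$, and let $\xi_t$ be $\mathcal F_t$-measurable with $|\xi_t|\le1$ and $\mathrm E(\xi_t\mid\mathcal H_t)=0$. If $w_t$ is $\mathcal H_t$-measurable and $\sum_tw_t^2\le V$, then

$$
\Pr\Big(\Big|\sum_tw_t\xi_t\Big|>s\Big)\le2e^{-s^2/(2V)}. \tag{A.1}
$$

The second is Chernoff's. A binomial variable with mean at least $\mu$ falls below $(1-\delta)\mu$ with probability at most $e^{-\delta^2\mu/2}$.

### A.1 Corners and the reverse regression

Say that unit $j$ is *pinned* at 1 if $u_{jt}>R+1$, and pinned at 0 if $u_{jt}<-R$.

**Lemma A.1.** *Under Assumption 1 and either (2) or (5), a unit pinned at $a$ plays $a$ almost surely. Under Assumption 2′, given $(x_{it},u_{it},\mathcal F_{t-1})$, any $s$ units other than $i$ are pinned at any prescribed corners with probability at least $p^s$.*

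*Proof.* The first claim follows from $|\sum_l\alpha_{jl}y_{lt}|\le R$. The second follows by conditioning on one unit after another. ∎

**Lemma A.2.** *Under (2) and Assumptions 1–4, the variable $\xi_{it}=\mathbf 1\{t\in\mathcal T_i\}\{x_{it}-m_i(z_{it})\}$ satisfies $|\xi_{it}|\le1$ and $\mathrm E(\xi_{it}\mid y_t,\mathcal F_{t-1})=0$.*

*Proof.* Assumptions 3 and 2 give, in turn,

$$
\mathrm E(x_{it}\mid y_t,u_t,\mathcal F_{t-1})=\mathrm E(x_{it}\mid u_t,\mathcal F_{t-1})=m_i(u_{it}).
$$

The event $\{t\in\mathcal T_i\}$ is determined by $y_t$, and on it $u_{it}=z_{it}$. ∎

### A.2 Boosting lemmas

Fix $i$ and drop it from $x,z,\xi,m$. Write $\|g\|^2=\langle g,g\rangle$. For $v\in[0,1]$, let $H(v)$ be the point of $J$ at which $m$ is closest to $v$. The function $H$ is nondecreasing and $1/\kappa$-Lipschitz. If $H(v)$ is interior to $J$, then $m(H(v))=v$. Moreover,

$$
\{m(z)-v\}\{z-H(v)\}\ge\kappa\{z-H(v)\}^2\qquad(z\in J). \tag{A.2}
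$$

For $v\in m(J)$ this is Assumption 4. For other $v$, the first factor has the same sign as $m(z)-m(H(v))$ and is larger in absolute value.

**Lemma A.3.** *Step 1 of Algorithm 1 stops after at most $\tau^{-2}$ updates. With probability at least $1-2(2N+2/\tau+3)^{1/\tau^2}e^{-T\tau^2/2}$, its output satisfies $\|z-H(f)\|^2\le K\tau/\kappa$.*

*Proof.* An update has $\langle x-f,g\rangle>\tau$ and $\|g\|\le1$, so $\|x-f-\tau g\|^2\le\|x-f\|^2-\tau^2$. Applying $\varphi$ does not increase the loss, because $x\in[0,1]$. The initial loss is at most one, which proves the first claim.

At termination, $|\langle x-f,g\rangle|\le\tau$ for every candidate $g$. Hence

$$
|\langle x-f,z\rangle|\le(1+R)\tau.
$$

The function $H(\tau\lfloor f/\tau\rfloor)$ is a linear combination of the indicators $\mathbf 1\{f\ge\ell\tau\}$. Its absolute coefficients sum to at most $|H(0)|+|J|\le3R+5$. It differs from $H(f)$ by at most $\tau/\kappa$. Therefore

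$$
|\langle x-f,H(f)\rangle|\le(3R+5+1/\kappa)\tau.
$$

Each update is one of at most $2N+2/\tau+2$ moves. The output thus belongs to a nonrandom set of at most $(2N+2/\tau+3)^{1/\tau^2}$ functions of $y$. For each of them, $z_t-H(f_t)$ is a function of $y_t$ bounded by $2R+2$. By Lemma A.2, (A.1) and a union bound,

$$
|\langle\xi,z-H(f)\rangle|\le(2R+2)\tau
$$

with the stated probability. Combining the three displays with (A.2) gives

$$
\kappa\|z-H(f)\|^2\le\langle m(z)-f,\,z-H(f)\rangle=\langle x-f-\xi,\,z-H(f)\rangle\le K\tau.\qquad∎
$$

**Lemma A.4.** *Let $qT\ge1$. Outside an event of probability at most $2Ne^{-qT/8}$, the conclusion of Lemma A.3 implies*

$$
z_{ij}^a-2d\le H(\theta_{ij}^a)\le z_{ij}^a+d\qquad\text{for all }j\ne i,\ a\in\{0,1\}.
$$

*Proof.* Call a period in $\mathcal T_i$ accurate if $|z_t-H(f_t)|\le d$. By Lemma A.3 and (4), at most $TK\tau/(\kappa d^2)=qT/2$ periods are inaccurate.

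Fix $(j,a)$. Let $E_t$ be the event that the units in $\mathcal S_i\cup\{j\}$ are pinned at corners attaining $z_{ij}^a$, with $j$ at $a$, and that $z_{ij}^a-d<u_{it}<z_{ij}^a$. On $E_t$, equation (2) gives

$$
y_{it}=1-(z_{ij}^a-u_{it})\in(1-d,1).
$$

So $t\in\mathcal T_i$, $y_{jt}=a$ and $z_t>z_{ij}^a-d$. The events $E_t$ depend only on the shocks. They are independent over $t$ and have probability at least $p^{k+2}d=4q$. At least $3qT$ of them occur, except with probability $e^{-qT/8}$.

In that case at least $\lceil qT\rceil$ accurate periods have $y_{jt}=a$ and $H(f_t)\ge z_{ij}^a-2d$. Since $H$ is nondecreasing, the lower bound follows.

Among the $\lceil qT\rceil$ periods with the largest $f_t$ in Step 2, at least one is accurate. For that period, $H(\theta_{ij}^a)\le H(f_t)\le z_t+d\le z_{ij}^a+d$. A union bound over $(j,a)$ finishes the proof. ∎

### A.3 A pairwise lemma

Let $g_i^*=\sum_l\max\{\alpha_{il},0\}$ and $v=u_{it}+g_i^*$. Call the corner $a$ of unit $j$ *unfavourable* if $\alpha_{ij}>0$ and $a=0$, or if $\alpha_{ij}<0$ and $a=1$. Otherwise call it favourable. Both corners of a non-link are favourable. Put

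$$
h^a=\Pr(y_{it}>0,\ y_{jt}=a\mid x_{it},u_{it},\mathcal F_{t-1}).
$$

**Lemma A.5.** *Under Assumptions 1, 2′ and 5, and either (2) or (5), almost surely*

$$
h^0+h^1\le\mathbf 1\{v>0\},\qquad
\begin{cases}h^a\ge\lambda\,\mathbf 1\{v>0\}&\text{if $a$ is favourable},\\[2pt] h^a\le\max\{v,0\}/b&\text{if $a$ is unfavourable}.\end{cases} \tag{A.3}
$$

*Proof.* The shortfall $s=g_i^*-\sum_l\alpha_{il}y_{lt}$ is non-negative. It is at least $b$ when $j$ is at an unfavourable corner. Also, $v\ne0$ almost surely.

Under (2), $y_{it}>0$ if and only if $v>s$, which gives both upper bounds. Under (5), $\mathrm E(y_{it}s\mid\mathcal G_t)\le v\,\mathrm E(y_{it}\mid\mathcal G_t)$. This forces $y_{it}=0$ when $v<0$. For unfavourable $a$, it also gives $b\Pr(y_{it}=1,y_{jt}=a\mid\mathcal G_t)\le\max\{v,0\}$.

For the lower bound, pin $j$ at $a$ and every other link of $i$ at its favourable corner. By Lemma A.1 this has conditional probability at least $\lambda$. Then $s=0$, so $v>0$ implies $y_{it}>0$ under either (2) or (5). ∎

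### A.4 Proofs of the Main Theorems

**Proof of Theorem 3.1.** Note that $q\ge\tau$. For a large enough absolute $C_0$, Lemmas A.3 and A.4 hold for all $i$ with probability at least $1-1/N$.

Since $z_{ij}^a\in[1-R,1+R]$ and $d\le1/12$, the point $H(\theta_{ij}^a)$ is interior to $J$. Hence $\theta_{ij}^a=m_i(H(\theta_{ij}^a))$. By (3) and Lemma A.4,

$$
\big|H(\theta_{ij}^0)-H(\theta_{ij}^1)-\alpha_{ij}\big|\le3d.
$$

If $\alpha_{ij}=0$, Assumption 4 gives $|\theta_{ij}^0-\theta_{ij}^1|\le3d/\kappa=\kappa b/4<c$. Otherwise the difference has the sign of $\alpha_{ij}$ and absolute value at least $\kappa(b-3d)\ge3\kappa b/4>c$.

Each equation needs $O(\tau^{-2})$ scans, each of cost $O((N+1/\tau)T)$. It also needs $2N$ order statistics, each of cost $O(T)$. ∎

**Proof of Theorem 3.2.** By Theorem 3.1 it suffices to analyse the estimator built on the true supports. For large $C$, the ratio $T/\log(NT)$ exceeds any given constant.

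Each cell defining $M_j(r)$ or $M_0(r)$ is visited whenever the links of $i$ are suitably pinned and $u_{it}$ lies in a given subinterval of $J$ of length $1/L$. This has probability at least $p^{k+1}/L$. By Chernoff's inequality, all of the at most $N(k+1)L$ cells are visited $n$ times, with probability at least $1-1/(2N)$.

In the periods used for $M_j(r)$ we have $z_{it}=y_{it}-\alpha_{ij}$. In those used for $M_0(r)$ we have $z_{it}=y_{it}$. Hence

$$
\Big|D_j(\ell)-\bar D_j(\ell)-\sum_tw_t\xi_{it}\Big|\le\frac{2}{\kappa L},
$$

where $\bar D_j(\ell)$ is the average over $r$ of $m_i((r+\ell)/L-\alpha_{ij})-m_i(r/L)$. The weight $w_t$ is $\pm1/\{n(L-|\ell|)\}$ in the periods used, and zero in the others.

Only the first $n$ visits to each cell are used, so $w_t$ is determined by $y_t$ and the past. Moreover,

$$
\sum_tw_t^2\le\frac{2}{n(L-|\ell|)}\le\frac{8}{bp^{k+1}T}.
$$

Apply Lemma A.2 and (A.1), with a union bound over $(i,j,\ell)$. With probability at least $1-1/(2N)$, every $|D_j(\ell)-\bar D_j(\ell)|$ is at most $\epsilon=C'\sqrt{\log(NT)/T}$.

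By Assumption 4, $|\bar D_j(\ell)|$ lies between $\kappa|\ell/L-\alpha_{ij}|$ and $|\ell/L-\alpha_{ij}|/\kappa$. The integer nearest to $L\alpha_{ij}$ is admissible once $L\ge1/b$. Comparing $\widehat\ell$ with it gives

$$
\kappa|\widehat\alpha_{ij}-\alpha_{ij}|\le\frac1{\kappa L}+2\epsilon.
$$

Each intensity is a sum of at most $k$ coefficients, and each nonzero intensity is at least $b$ in absolute value. The remaining bounds follow after enlarging $C$. ∎

**Proof of Theorem 4.1(a).** Let $P_i=\Pr(x_{it}\le-M,\ v>0)$ and $\delta=b\lambda^2/16$. For $x\le-M$,

$$
\Pr(v>0\mid x_{it}=x)=\bar F_i(w),\qquad w=-\beta_ix-\eta_i-g_i^*\ge M/B-B-R.
$$

By (6), we can fix $M$ so that $\Pr(x_{it}\le-M,\ v>\delta)\le\lambda^2P_i/16$ for all $i$. The $P_i$ are bounded away from zero, because $P_i\ge\int_{x\le-M}\bar F_i(B|x|+B)\,dG(x)$.

By Lemma A.5, the probability that period $t$ contributes to $n_{ij}^a$, given $\mathcal F_{t-1}$, lies in $[\lambda P_i,P_i]$ if $a$ is favourable. If $a$ is unfavourable, it is at most $(\delta/b+\lambda^2/16)P_i=\lambda^2P_i/8$.

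By (A.1), for $T\ge C\log N$, every count is within $\lambda^2P_iT/8$ of the sum of these probabilities, with probability at least $1-1/N$. Favourable counts then lie in $[7\lambda P_iT/8,\ 9P_iT/8]$, and unfavourable counts are at most $\lambda^2P_iT/4$.

For a non-link, each count is at least $7\lambda/9$ times the other. For a link, the unfavourable count is at most $2\lambda/7$ times the favourable one. The threshold $\lambda/2$ separates the two cases. ∎

**Proof of Theorem 4.1(b).** By Assumptions 2 and 3, $h^a$ depends only on $v$ and the past. Let $\bar h^a(v)$ be its average over $t$, which also satisfies (A.3). Let $\phi$ be the error density and $\gamma=\eta_i+g_i^*$. The time average of $\Pr(y_{it}>0,y_{jt}=a\mid x_{it}=x,\mathcal F_{t-1})$ is

$$
Q^a(x)=\int\phi(v-\beta_ix-\gamma)\,\bar h^a(v)\,dv. \tag{A.4}
$$

Define three sets $\mathcal Q_0,\mathcal Q_1,\mathcal Q_2$ of pairs $(Q^0,Q^1)\in C(X)^2$. They consist of all pairs of the form (A.4), with $\beta_i\in[1/B,B]$, $\gamma\in[-B,B+R]$, and non-negative $\bar h^0,\bar h^1$ that satisfy (A.3) for a non-link, a reinforcing link and a displacement link, respectively.

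These sets are compact. The admissible $\bar h^a$ form weak\*-compact subsets of $L^\infty$, and the kernels in (A.4) form a compact subset of $L^1$. All their members share one Lipschitz constant.

They are also disjoint. To see this, we show that $(Q^0,Q^1)$ on $X$ determines all the ingredients of (A.4).

- The density $\phi$ extends analytically to the strip $|\mathrm{Im}\,w|<1$, where $|\phi(w)|\le C\phi(\mathrm{Re}\,w)$. So $Q^a$ is real analytic and is determined on all of $\mathbb R$.
- By (A.3), $Q^0+Q^1$ lies between $\lambda\bar F_i(-\beta_ix-\gamma)$ and $\bar F_i(-\beta_ix-\gamma)$. As $x\to-\infty$, its logarithm is asymptotic to $-\beta_i^2x^2/2$ in the normal case and to $-\beta_i|x|$ in the logistic case. This determines $\beta_i$.
- The Fourier transform of $\phi$ has no zeros, so by Wiener's Tauberian theorem its translates span a dense subspace of $L^1$. This determines $\bar h^a(\cdot+\gamma)$ almost everywhere.
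- The support of $(\bar h^0+\bar h^1)(\cdot+\gamma)$ begins at $-\gamma$. This determines $\gamma$, and hence $\bar h^0$ and $\bar h^1$.

No function satisfies both the favourable and the unfavourable bound in (A.3) just to the right of zero. The three sets are thus disjoint, and their mutual distances are at least some $\Delta>0$.

Partition $X$ into finitely many intervals on which every member oscillates by at most $\Delta/10$. Among the periods with $x_{it}$ in a given interval, let $\widehat Q^a$ be the relative frequency of $\{y_{it}>0,y_{jt}=a\}$. By (A.1), for $T\ge C\log N$, all these step functions are within $\Delta/5$ of (A.4) with probability at least $1-1/N$.

Fix a finite $\Delta/10$-net of each set, and assign $(i,j)$ to the class of the net point nearest to $(\widehat Q^0,\widehat Q^1)$. The correct net is within $3\Delta/10$, while the others are at distance at least $4\Delta/5$. The nets do not depend on $N$ or $T$. ∎

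**Proof of Theorem 4.2.** Put $r=(k-1)/2$ and $\nu=2^{-k-3}/k$. Let $\Lambda$ be the logistic distribution function. We use $\Lambda'=\Lambda(1-\Lambda)$ and $e^{-|s|}\le\Lambda'(x+s)/\Lambda'(x)\le e^{|s|}$.

*The games.* There is a target unit $0$ and there are $(N-1)/2$ pairs $(j,j')$. All slopes equal one. Within each pair, $\alpha_{jj'}=\alpha_{j'j}=\Gamma$ and both intercepts are $-\Gamma/2$.

Call a pair *free* if $|x+\varepsilon|<\Gamma/2$ for both members. Then $(0,0)$ and $(1,1)$ are both equilibria. Otherwise call it *fixed*; its equilibrium is then almost surely unique. The probability $\omega$ of being fixed tends to zero as $\Gamma\to\infty$.

Let $s_j=2y_j-1$, and let $\sigma_j$ record $s_j$ and whether the pair is free. Under the reference law $P_0$, free pairs toss fair coins and $y_0=\mathbf 1\{x_0+\varepsilon_0>0\}$. By symmetry, the $\sigma_j$ are then independent, with probability $(1-\omega)/2$ on each free state and $\omega/2$ on each fixed state.

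For a set $S$ of $k$ pairs, give the target the intercept $-k\nu$ and a link of weight $2\nu$ to each $j\in S$. Thus

$$
y_0=\mathbf 1\Big\{x_0+\varepsilon_0+\nu\sum_{j\in S}s_j>0\Big\}.
$$

Free pairs outside $S$ toss coins. Let $\mu$ be the law of $\sigma=(\sigma_j)_{j\in S}$ under $P_0$. We construct a selection rule under which $\sigma$ still has law $\mu$ given $x_0$, and

$$
\Pr(y_0=1\mid x_0=x,\sigma)=\Lambda(x)+D(x,\sigma). \tag{A.5}
$$

The function $D(x,\cdot)$ will be orthogonal under $\mu$ to every function of at most $r$ coordinates.

*Choice of $D$.* Call $\sigma$ good if at most $r$ of its coordinates are fixed, and bad otherwise. For bad $\sigma$, set $D=\Lambda(x+\nu\sum_Ss_j)-\Lambda(x)$. Then $|D|\le2k\nu\Lambda'(x)$.

Let $\mathcal P$ be the span of the functions of at most $r$ coordinates. A member of $\mathcal P$ that vanishes at all good points is zero. Indeed, fix a point $\sigma^\circ$ with all coordinates free. Write the member as $\sum_{|U|\le r}\psi_U(\sigma_U)$, where $\psi_U$ vanishes if any of its coordinates agrees with $\sigma^\circ$. Points that differ from $\sigma^\circ$ in at most $r$ places are good, so induction on $|U|$ gives $\psi_U=0$.

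It follows that there are coefficients $e(\sigma,\sigma')$, depending only on $k$, such that $\psi(\sigma)=\sum_{\sigma'\text{ good}}e(\sigma,\sigma')\psi(\sigma')$ for all $\psi\in\mathcal P$ and all bad $\sigma$. For good $\sigma'$, define

$$
\mu(\sigma')D(x,\sigma')=-\sum_{\sigma\text{ bad}}e(\sigma,\sigma')\,\mu(\sigma)D(x,\sigma).
$$

Then $D(x,\cdot)$ is orthogonal to $\mathcal P$. The bad points have total mass $O(\omega^{r+1})$, while each good point has mass at least a constant times $\omega^r$. We can therefore fix $\Gamma$ so large that $|D(x,\sigma')|\le\nu\Lambda'(x)/2$ at all good points.

*The selection rule.* Condition on $x_0=x$, on which pairs of $S$ are fixed, and on their actions. If more than $r$ are fixed, let the free pairs toss coins. This gives (A.5).

Otherwise let $f\le k$ be the number of free pairs. We must give each completion $s$ the mass $2^{-f}(\Lambda+D)$ jointly with $y_0=1$, and the mass $2^{-f}(1-\Lambda-D)$ jointly with $y_0=0$. Each of these masses is at least $2^{-k-1}\Lambda'(x)$.

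Let $\bar D$ be the mean of $D$ over completions. Since $|\bar D|\le\nu\Lambda'(x)/2$, there is $\chi$ with $|\chi|<\nu$ and $\Lambda(x+\chi)=\Lambda(x)+\bar D$. Write $Z=x+\varepsilon_0$ and proceed as follows.

- If $-\chi<Z\le k\nu$, all free pairs play $(1,1)$. Then $\sum_Ss_j\ge k-2r=1$, so $y_0=1$.
- If $-k\nu\le Z\le-\chi$, all free pairs play $(0,0)$. Then $\sum_Ss_j\le-1$, so $y_0=0$.
- If $|Z|>k\nu$, then $y_0=\mathbf 1\{Z>0\}$ for every completion, so the completion may be drawn from any law.

The total mass of $y_0=1$ is $\Lambda(x+\chi)$, as required. The first two cases together have mass at most $4k\nu\Lambda'(x)=2^{-k-1}\Lambda'(x)$, so they exceed no required mass. In the third case, draw the completion to fill the remaining masses. This gives (A.5).

*Conclusions.* Adjoin the shocks of the pairs to the data. The rule depends on them only through which pairs are fixed and at which actions. The resulting law $P_S$ therefore has the likelihood ratio

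$$
L_S=\frac{dP_S}{dP_0}=1+D(x_0,\sigma)\,\frac{y_0-\Lambda(x_0)}{\Lambda'(x_0)},\qquad|L_S-1|\le1.
$$

Under $P_0$, the conditional mean of $L_S-1$ is zero given the target and any $r$ pairs. It is also zero given all the pairs. This proves claim 1.

It also shows that $L_S-1$ and $L_{S'}-1$ are orthogonal under $P_0$ whenever $|S\cap S'|\le r$. Each $k$-set meets $O(N^{k-r-1})$ others in more than $r$ elements. A greedy choice thus gives a collection of $I\ge c'_kN^{r+1}$ sets with pairwise intersections of size at most $r$. We take these games as the family.

For any query $\psi$, Bessel's inequality gives $\sum_S(\mathrm E_S\psi-\mathrm E_0\psi)^2\le1$. Fix the algorithm's randomness and answer each query by $\mathrm E_0\psi$. These answers are valid for all but $Q/\vartheta^2$ of the sets, and the output is correct for at most one of the rest. The average success probability is at most $(Q/\vartheta^2+1)/I$, which proves claim 2.

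Finally, take $S\ne S'$ and $j\in S\setminus S'$. Let $x_j\to-\infty$, and let $x_l\to\infty$ for the other $l\in S\cup S'$. The conditional probability of $y_0=1$ tends to $\Lambda(x_0+(k-2)\nu)$ under $P_S$, and to $\Lambda(x_0+k\nu)$ under $P_{S'}$. So the laws of the observed data differ.

There are finitely many overlap patterns, so the total variation distances are bounded below uniformly in $N$. Test every $S$ against every $S'$ by the frequency of a separating event, and return the set that wins all its tests. By (A.1) and a union bound over at most $N^k$ rivals, $O(\log N)$ periods suffice. This proves claim 3. ∎

**Proof of Proposition 4.1.** (i) Let unit 1 have one link of weight $b$, to an unknown unit $j$, and let there be no other links. Given the covariates and the other outcomes, the link shifts the unit-variance normal index of unit 1 by at most $b$. The Kullback–Leibler divergence from the game without links is thus at most $Tb^2/2$. Fano's inequality gives the bound.

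(ii) Take $2k$ pairs as in the preceding proof, with $\omega\le1/4$, and split them into sets $S$ and $S'$ of size $k$. The target has links of weight $1/k$ to $S$ in the first game and to $S'$ in the second. Its intercept is the same in both.

Both games use the following payoff-based rule. If at most $k/2$ pairs are fixed in each set, the free pairs play so that

$$
\sum_{j\in S}y_j=\sum_{j\in S'}y_j=\lfloor k/2\rfloor.
$$

Otherwise they play $(0,0)$. By Hoeffding's inequality, the second case has probability at most $2e^{-k/8}$ in each period.

With common shocks, the two panels therefore coincide with probability at least $1-2Te^{-k/8}$. A test that is correct with probability $2/3$ in both games needs a total variation distance of at least $1/3$. Hence $T\ge e^{k/8}/6$. ∎
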